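# Shortest Noise Memory Compatible with the Universal Interval Law of Spike Trains

Claude

*Autonomous unpublished manuscript*

An integrate-and-fire neuron driven by rapid noise has been predicted to have a universal distribution of interspike intervals, with one irregularity parameter $\gamma$. We determine how rapid the noise can be if this prediction is to hold within a factor of two, over a fixed window of interval lengths, as $\gamma\to0$. The firing frequency is assumed bounded, and the noise may be stationary or updated on a clock. In units of the mean interval, the shortest possible range of dependence is of order $\gamma\log\log\log(1/\gamma)$. If the noise is made by filtering independent inputs, the shortest possible memory is of order $\gamma\log\log(1/\gamma)$. The lower bounds need no Markov or Gaussian assumption. The matching examples run on a clock, and their relative error tends to zero.

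---

The noise that reaches a neuron inside its network is hard to measure, so predictions that do not depend on its details are especially valuable. Brenner, Agam, Bialek and de Ruyter van Steveninck [1] made such a prediction for a neuron that integrates a nonnegative frequency and fires once per cycle. They argued that if the noise decorrelates quickly, the intervals between spikes have the density

$$P_\gamma(\tau)=\frac{1+1/\tau}{\sqrt{8\pi\gamma\tau}}\,e^{-(\tau-1)^2/2\gamma\tau},\tag{1}$$

known in statistics as the Birnbaum–Saunders law [2]. The derivation replaces the accumulated phase by a Gaussian variable [1,3]. A Gaussian phase can run backward, however, and the true phase cannot. How short can the memory of the noise be before this difference must show in the intervals? Here we answer this question, up to constant factors, for two broad classes of noise.

Earlier work computes interval statistics for given noises [4], or bounds the error of the Gaussian approximation for weakly dependent sums [5]. We ask instead for the best that any noise can do, and we know of no earlier bound of this kind. It is known that a finitely dependent sequence need not be a finite-memory function of independent variables [6]. That distinction turns out to change the answer by one logarithm.

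We hold the stimulus $s$ constant and write $f(t)$ for the frequency $f[s+n(t)]$. The unit of time is the one in Eq. (1). The response saturates, $0\le f\le F$, with $F>1$ fixed. The phase starts at an independent uniform value and advances at rate $f$, and a spike occurs at each integer.

Given the noise, the expected number of spikes in $dt_0$ is $f(t_0)dt_0$. Averages seen from a spike, written $\langle\cdots\rangle_0$, are therefore obtained by weighting the starting time $t_0$ and the noise by $f(t_0)$, and normalizing. With $\Phi_t=\int_{t_0}^{t_0+t}f$, the next interval $T$ satisfies $T\le t$ exactly when $\Phi_t\ge1$.

We distinguish three kinds of noise.

- A noise has *range* $\xi$ if its law is invariant under a shift by $\xi$, and its values before any time $t$ are independent of those after $t+\xi$. This allows stationary noise, and also noise updated on a clock whose step divides $\xi$.
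- It is a *filter of memory* $\xi$ if its course during $[(i-1)\xi,i\xi)$ is a fixed measurable function of $(U_{i-1},U_i)$, where the $U_i$ are independent and identically distributed. This includes every nonlinear functional of white noise in a sliding window of length $\xi$. Such a filter has range $2\xi$.
- It has *independent bins* of width $\xi$ if that function depends on $U_i$ alone.

In each case $t_0$ is averaged over one period. Fix a compact window $I\subset(1/F,\infty)$ with $1$ in its interior; no interval can be shorter than $1/F$. Positive constants $c,C$ depend only on $F$ and $I$, and $\gamma$ is sufficiently small. We prove two results.

**(A)** *Suppose that the interval density lies between $P_\gamma/2$ and $2P_\gamma$ on $I$. Then*

$$\xi\ \ge\ c\,\gamma\times\begin{cases}\log\log\log(1/\gamma)&\text{for noise of range }\xi,\\ \log\log(1/\gamma)&\text{for a filter of memory }\xi,\\ \log(1/\gamma)&\text{for independent bins of width }\xi.\end{cases}$$

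**(B)** *Let the response function be continuous and take every value in $(0,F)$. There are a clocked noise of range at most $C\gamma\log\log\log(1/\gamma)$, and a clocked filter of memory at most $C\gamma\log\log(1/\gamma)$, for which the interval density is $(1+o(1))P_\gamma$ uniformly on $I$. In both examples the firing rate is $1+O(\gamma^2)$, and the number variance has long-time slope $\gamma(1+O(\gamma^2))$.*

In (A), both $\gamma$ and the unit of time may be fitted freely. If a fixed noise of finite range is simply speeded up, the formula for $\gamma$ in [1] gives $\xi\propto\gamma$, so Eq. (1) eventually fails on every fixed window. By (B), an extra triple logarithm is enough to restore it.

We begin with (A). Put $b=\xi/\gamma$. Replacing $\xi$ by its least multiple that is at least $\gamma$, we may assume $b\ge1$. We may also assume $b\le c_0\log(1/\gamma)$ with $c_0$ small, since otherwise there is nothing to prove.

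The variables $X_i=\gamma^{-1}\int_{(i-1)\xi}^{i\xi}f$ lie in $[0,Fb]$. They are stationary and one-dependent: those to the left of any site are independent of those to its right. Let $Z_n(\theta)=\langle e^{\theta(X_1+\cdots+X_n)}\rangle$. For real $|\theta|\le5$, dropping one variable gives

$$|\log Z_{n+n'}-\log Z_n-\log Z_{n'}|\le Cb.$$

Hence $\log Z_n=nb\Lambda(\theta)+O(b)$ for some function $\Lambda$. Dropping a few bins near each of the times $0\le t'\le t$ also decouples the weight $f(t_0)$, so for $|\theta|,|\theta'|\le5$,

$$\log\big\langle e^{[\theta'\Phi_{t'}+\theta(\Phi_t-\Phi_{t'})]/\gamma}\big\rangle_0=\frac{t'\Lambda(\theta')+(t-t')\Lambda(\theta)}{\gamma}+O(b).\tag{2}$$

A Gaussian phase would give $\Lambda_*(\theta)=\theta+\theta^2/2$. This is related to the exponent in Eq. (1) by

$$\frac{(t-1)^2}{2t}=\max_\theta\,[\theta-t\Lambda_*(\theta)],\tag{3}$$

with the maximum attained where $t=1/(1+\theta)$. Write $\delta\Lambda=\Lambda-\Lambda_*$. Since $f\ge0$, we have $\Lambda(-3)\le0$, and so

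$$|\delta\Lambda(-3)|\ge3/2.\tag{4}$$

We will show that Eq. (1) makes $\delta\Lambda$ small near zero, and then carry this smallness to $-3$ by analyticity. Note 1 proves that

$$\Lambda\text{ is analytic, with }|\Lambda|\le C,\text{ within distance }\sigma=e^{-Cb}\text{ of }[-3,1].\tag{5}$$

In particular, $|\Lambda''|\le\gamma^{-1/20}$ on $[-3,1]$ if $c_0$ is small.

Choose $0<\theta_0\le1/4$ so that $1/(1+\theta)$ is interior to $I$ for $|\theta|\le3\theta_0$. Let $|\theta|\le\theta_0$ and $t=1/(1+\theta)$. The event $t-\gamma\le T\le t$ has probability at least $c\sqrt\gamma\,e^{-(t-1)^2/2\gamma t}$, and it implies $1\le\Phi_t\le1+F\gamma$. Equations (2) and (3) then give

$$\delta\Lambda(\theta)\ge-C\gamma\log(1/\gamma).\tag{6}$$

For the opposite inequality, suppose also that $|\Lambda'(\theta)-1|\le2\theta_0$. Now take $t=1/\Lambda'(\theta)$ and $t_\pm=t\pm\gamma^{1/3}$, and tilt the ensemble by $e^{\theta\Phi_{t_+}/\gamma}$. Apply Chernoff's inequality using Eq. (2), with $\theta'=\theta\pm\sqrt\gamma$. In the tilted ensemble, each $\Phi_{t_\pm}$ lies within $\gamma^{1/3}/4$ of $t_\pm\Lambda'(\theta)$, except with probability at most $2\exp(-\gamma^{-1/6}/4+C\gamma^{-1/20})$. With probability at least one half, therefore,

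$$\Phi_{t_-}<1<\Phi_{t_+}\le1+2\gamma^{1/3}.$$

Undoing the tilt gives

$$\gamma\log\mathrm{Prob}(t_-<T\le t_+)\ge-\theta+t\Lambda(\theta)-C\gamma^{1/3}.$$

By the hypothesis and Eq. (3), the left side is at most $-\theta+t\Lambda_*(\theta)+C\gamma^{1/3}$. Together with Eq. (6), this yields

$$|\delta\Lambda(\theta)|\le C\gamma^{1/3}.\tag{7}$$

The condition on $\Lambda'$ can be removed. Taylor's formula with step $\pm\gamma^{1/6}$, Eq. (6) and $\delta\Lambda(0)=0$ give $\delta\Lambda'(0)=O(\gamma^{1/10})$. Thus the largest interval about zero in $[-\theta_0,\theta_0]$ on which the condition holds has length at least $2\gamma^{1/6}$. On that interval, Eq. (7) and Taylor's formula give $|\Lambda'-1|\le\theta_0+O(\gamma^{1/10})<2\theta_0$. By continuity, Eq. (7) holds on all of $[-\theta_0,\theta_0]$.

We now use the two-constants theorem [7]. It says that an analytic function bounded by $C$ in a domain, and by $C\epsilon$ on a part of the boundary, is bounded by $C\epsilon^\omega$ at a point from which that part has harmonic measure $\omega$. We may assume $\sigma\le\theta_0$. Apply the theorem to $\delta\Lambda$ in discs of radius $\sigma$ slit along their right radius, moving the center left from $0$ in steps of $\sigma/2$. Each step multiplies the exponent by an absolute constant, so

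$$|\delta\Lambda(-3)|\le C\gamma^{\exp(-C/\sigma)}.$$

By Eq. (4), $\log(1/\gamma)\le\exp(e^{Cb})$. This is the first bound in (A).

For a filter, $X_i=X(U_{i-1},U_i)$. Let $\mathcal K_\theta$ be the integral operator with kernel $e^{\theta X(U,U')}$. For real $\theta$ the kernel is bounded above and away from zero. Its spectral radius is therefore $e^{b\Lambda(\theta)}$, and this is an eigenvalue by the Krein–Rutman theorem. Consider the entire function

$$\mathcal D(\theta,\zeta)=\det{}_2\big(1-e^{\zeta-b\Lambda_*(\theta)}\mathcal K_\theta\big).$$

The regularized determinant obeys $|\det_2(1-\mathcal A)|\le\exp(\|\mathcal A\|_{\rm HS}^2/2)$ [8]. Hence $|\mathcal D|\le\exp(e^{Cb})$ for $|\theta|\le4$ and $|\zeta|\le1$. Since $\mathcal D$ vanishes at $\zeta=-b\,\delta\Lambda(\theta)$, Eq. (7) gives

$$|\mathcal D(\theta,0)|\le\gamma^{1/3}\exp(e^{Cb})\qquad(-\theta_0\le\theta\le\theta_0).$$

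At $(\theta,\zeta)=(-3,0)$ the Hilbert–Schmidt norm is at most $e^{-3/2}$, so $|\mathcal D|\ge1/2$. One application of the two-constants theorem, in the disc $|\theta|<4$ slit along $[-\theta_0,\theta_0]$, gives $\log(1/\gamma)\le e^{Cb}$.

For independent bins we use $\mathcal D=1-e^{\zeta-b\Lambda_*}Z_1$ instead. This is bounded by $e^{Cb}$, and the same argument gives $\log(1/\gamma)\le Cb$. This completes (A).

We turn to (B). The plan is to start from independent truncated Gaussian variables, and to cancel the effect of the truncation with weak interactions. These interactions couple long runs of sites, yet they disappear when any one site of the run is averaged out.

Let $[\theta_-,\theta_+]\subset(-1,F-1)$ be the image of $I$ under $\theta=1/\tau-1$. Fix $0<\eta<\min|\theta_\pm|$ and an integer $K$ such that

$$(1+1/K)\,[\theta_--\eta,\theta_++\eta]\subset(-1,F-1).\tag{8}$$

For large $R$, put

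$$J=R[\theta_-,\theta_+],\qquad\mathcal S=R[\theta_--\eta,\theta_++\eta],\qquad\kappa=e^{-\eta^2R^2/400}.$$

Let $g$ be the standard Gaussian density, $p$ its mass on $\mathcal S$, and $\mu$ the Gaussian law conditioned on $\mathcal S$. If $x$ is within distance $3$ of $J$, then $g(\cdot-x)$ has mass at most $\kappa^{50}$ outside $\mathcal S$. For complex arguments we use

$$g(v-x-iy)=g(v-x)\,e^{iy(v-x)}e^{y^2/2}.\tag{9}$$

Define $w_\psi(z)=\int\psi(v)e^{zv-z^2/2}d\mu(v)$, and let $m=w_1$. Let $\Omega$ be the rectangle $\mathrm{dist}(\mathrm{Re}\,z,J)\le2$, $|\mathrm{Im}\,z|\le Y$, where $e^{Y^2/2}=\kappa^{-11}$. On $\Omega$ we have $|m-1|\le3\kappa^{39}$.

Call a complex function $\psi$ on $\mathcal S$ *admissible* if

$$\int\psi\,d\mu=0,\qquad|\psi|\le1-\kappa,\qquad\int|\psi|\,d\mu\le\kappa^{10}.$$

A *word* of length $k$ is a product $\psi_1(x_1)\cdots\psi_k(x_k)$ of admissible functions, and its *transform* is $w_{\psi_1}\cdots w_{\psi_k}$. The construction rests on the following interpolation property, in which the number of points may be doubly exponential in $R^2$.

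*Let $\mathcal N\subset J$ contain $0$ and have at most $\exp(\kappa^{-1/2}/4)$ points. Let $H$ be analytic on $\Omega$, with $H(0)=0$ and $|H|\le\kappa^{38}$. Then $H$ agrees on $\mathcal N$ with a combination of at most $2|\mathcal N|+1$ transforms of nonempty words, whose coefficients satisfy $\sum|a_j|\le\kappa^{10}$.*

To prove this, give each function on $\mathcal N$ the norm $\|\cdot\|=\inf\sum|a_j|$. The infimum is over its representations by transforms, including the empty word $1$. The $w_\psi$ separate points, because $e^{zv-z^2/2}-e^{z'v-z'^2/2}$ is not constant in $v$ when $z\ne z'$. Hence the norm is finite. It is submultiplicative and dominates the maximum norm.

For $\chi$ on the whole line, write $\hat\chi(z)=\int\chi(v)g(v-z)\,dv$, and set

$$A=\sup_{|\chi|\le1}\|\hat\chi\|.$$

This is finite because the space has finite dimension. We will bound the Cauchy kernel $q_\zeta(z)=1/(\zeta-z)$ in terms of $A$, and then bound $A$ by a constant plus a small multiple of itself.

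Put $\varepsilon=4\sqrt\kappa$. Let $\zeta=x+iy$ with $\mathrm{dist}(x,J)\le3$. In each of the following cases, Eq. (9) provides an admissible $\psi$ with $|w_\psi(\zeta)|\ge1+\kappa$.

- If $|y|=Y$, take $\kappa^{10}e^{-iyv}/2$ minus its mean. Then $|w_\psi(\zeta)|\ge1/(4\kappa)$.
- If $x$ is to the right of $J$ and $\varepsilon\le|y|\le Y$, take $(1-\kappa)e^{-iyv}$ for $v\ge\eta R/2$, and elsewhere the constant that makes the mean zero. The set $\mathcal S\cap\{v\ge\eta R/2\}$ has $\mu$-mass at most $\kappa^{50}$, and mass at least $1-2\kappa^{50}$ under $g(\cdot-x)$. Thus $|w_\psi(\zeta)|\ge(1-2\kappa)e^{y^2/2}\ge1+\kappa$. The left side of $J$ is treated symmetrically.

Write $w_\psi=\hat\phi$, where $\phi=\psi\mathbf 1_{\mathcal S}/p$. As in Stein's method [9], put

$$\chi(v)=\frac1{g(v-\zeta)}\int_v^\infty[\phi(v')-w_\psi(\zeta)]\,g(v'-\zeta)\,dv'.$$

The integral over the whole line vanishes, so we may use whichever tail is smaller. This gives $|\chi|\le\sqrt{\pi/2}\,(1+\kappa^{-11})\le2\kappa^{-11}$. Integration by parts gives $w_\psi(z)-w_\psi(\zeta)=(z-\zeta)\hat\chi(z)$. Therefore $q_\zeta=\hat\chi/(w_\psi(\zeta)-w_\psi)$. Since $\|w_\psi\|\le1$, the geometric series yields

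$$\|q_\zeta\|\le B:=2A\kappa^{-12}.\tag{10}$$

This covers the boundary of $\Omega$ except for two gaps of width $2\varepsilon$ at the real axis. Let $x_*$ be the center of a gap, and consider the channel $|x-x_*|\le1$, $|y|\le\varepsilon$. Equation (10) holds on its long sides.

The vector $q_\zeta\prod_{a\in\mathcal N}(\zeta-a)$ is a polynomial in $\zeta$ of degree less than $|\mathcal N|$. By Bernstein's inequality, its norm in the channel is at most $2^{|\mathcal N|}$ times its maximum on a long side. Each $|\zeta-a|$ varies by a factor of at most $4$ in the channel. Hence $\|q_\zeta\|\le8^{|\mathcal N|}B$ throughout.

The function $\log(\|q_\zeta\|/B)$ is subharmonic. By the maximum principle it lies below the harmonic function

$$|\mathcal N|\log8\;\frac{\cos(y/\varepsilon)\cosh((x-x_*)/\varepsilon)}{\cos1\,\cosh(1/\varepsilon)}.$$

At $x=x_*$ this is at most $8|\mathcal N|e^{-1/\varepsilon}\le8$. Thus $\|q_\zeta\|\le e^8B$ on the whole boundary of $\Omega$, whose length is $O(R)$. For any analytic $H$, Cauchy's formula now gives

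$$\|H\|\le A\kappa^{-13}\sup_\Omega|H|.\tag{11}$$

Finally, let $|\chi|\le1$ and let $\bar\chi$ be its mean under $\mu$. Split

$$\chi=\bar\chi+(\chi-\bar\chi)\mathbf 1_{\mathcal S}+(\chi-\bar\chi)\mathbf 1_{\mathcal S^c}.$$

The second part is $2\kappa^{-10}$ times an admissible function. The third contributes at most $2\kappa^{39}$ to $\hat\chi$ on $\Omega$. By Eq. (11), $A\le1+2\kappa^{-10}+2\kappa^{26}A$, so $A\le3\kappa^{-10}$.

The given $H$ therefore has $\|H\|\le3\kappa^{15}$. Evaluation at $0$ shows that the empty word has coefficient zero, and Carathéodory's theorem bounds the number of terms. The interpolation property follows.

Next we specify how a sequence $x_i\in\mathcal S$ drives the neuron. Choose $R$ through

$$\kappa=[\log\log(1/\gamma)]^{-4}\ \text{ for the first example},\qquad\kappa=[\log(1/\gamma)]^{-1}\ \text{ for the filter}.$$

The clock step is $\Delta=\gamma R^2$, which has the order claimed in (B). Put $L=1/\Delta$. With $\rho(v)=\min(1,\max(0,v/K))$, define

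$$G(v)=\Big(\int_{v-1}^v\rho^2\Big)^{1/2},\qquad f(t)=1+\frac1R\sum_ix_i\,G'(t/\Delta-i).\tag{12}$$

The function $G$ rises from $0$ to $1$ on $[0,K+1]$. The triangle inequality in $L^2$ gives $0\le G'\le1/K$. By Eq. (8), $0<f<F$, so this frequency is realized by a suitable $n(t)$. The kernel is chosen so that

$$\sum_i(G^2)'(v-i)=1,\tag{13}$$

which prevents the clock from leaving a ripple in the interval density.

From now on time is measured in clock steps. For $0<t_0<1$ and $u\ge K+1$, the phase gained in $u$ steps is $\Delta(u+S/R)$, where

$$S=\sum_i\lambda_ix_i,\qquad\lambda_i=G(t_0+u-i)-G(t_0-i).$$

By Eq. (13), $\sum\lambda_i^2=u+\nu(t_0)$, with $\nu$ bounded and independent of $u$. The beginning of the interval will contribute a factor

$$\beta(z)=\int_0^1e^{z^2\nu(t_0)/2}\Big[1+\frac zR\,\ell(t_0)\Big]dt_0,\qquad\ell(t_0)=\sum_iG'(t_0-i)[1-G(t_0-i)].$$

By Eq. (8), the bracket in the integral is positive and bounded away from zero for $z\in J$.

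To cancel this factor, put $\alpha_0(z)=-(1+z/R)\log\beta(z)$ on $J$, and extend it continuously by constants. It vanishes at $0$, is bounded by $CR^2$, and has Lipschitz constant at most $CR$. Convolve it with a Gaussian of standard deviation $R^{-2}$, multiply by $(1-e^{-R^4z^2})^2$, and call the resulting entire function $\alpha$. Then

$$|\alpha-\alpha_0|\le C/R\ \text{ on }J,\qquad|\alpha(x+iy)|\le CR^2e^{3R^4y^2}.\tag{14}$$

Since $R^6=o(\log L)$, the interpolation property applies to $H=1-m+\alpha/L$. Take for $\mathcal N$ the origin together with the $N=\lceil\log^2(1/\gamma)\rceil$ Chebyshev nodes of $J$. Both choices of $\kappa$ allow this many points. Let $h_k$ be the real part of the resulting combination of words of length $k$, and set

$$E_k(z)=\int h_k\,e^{z(x_1+\cdots+x_k)-kz^2/2}\,d\mu^k.$$

Each $h_k$ has mean zero in each variable, and

$$|h_k|\le e_k(1-\kappa)^k,\qquad\sum_ke_k\le\kappa^{10}.\tag{15}$$

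For $(\mathrm{Im}\,z)^2\le\kappa/2$, Eq. (9) gives $|E_k|\le e_k(1-\kappa/2)^k$. Thus $\sum E_k-H$ is bounded by $1$ inside the Bernstein ellipse of $J$ with logarithmic parameter $c\sqrt\kappa/R$. It vanishes at the nodes, since $H$ is real there. Dividing by the Chebyshev polynomial and using the maximum principle bounds it by $Ce^{-cN\sqrt\kappa/R}$ inside the ellipse with half that parameter.

We now discard all words longer than $N/\kappa$, which changes the sum by at most $e^{-N/2}$. The result is

$$d(z):=m(z)-1+\sum_kE_k(z)=\frac{\alpha(z)}L+O(L^{-6}),\qquad\mathrm{dist}(z,J)\le\kappa^2.\tag{16}$$

Give $(x_1,\dots,x_n)$ the density $D_n$ with respect to $\mu^n$, where

$$D_0=1,\qquad D_n=D_{n-1}+\sum_{k\le n}h_k(x_{n-k+1},\dots,x_n)\,D_{n-k}.\tag{17}$$

Equivalently, $D_n$ is a polymer sum [10]: it runs over families of disjoint runs of sites, with a factor $h_k$ for each run of length $k$. Equation (15) gives $|D_n/D_{n-1}-1|\le\kappa^{10}$ by induction, so $D_n>0$. Integrating out $x_j$ kills every polymer covering $j$, and leaves

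$$D_{j-1}(x_1,\dots,x_{j-1})\,D_{n-j}(x_{j+1},\dots,x_n).$$

These densities therefore define a stationary one-dependent sequence, and the noise in Eq. (12) has range $(K+3)\Delta$. Note 2 shows that, for the second choice of $\kappa$, it is also a filter of memory $(K+3)\Delta$.

It remains to compute the spike statistics. In the region of Eq. (16), put $V_n=\langle e^{z(x_1+\cdots+x_n)-nz^2/2}\rangle$, with $V_n=0$ for $n<0$. Equation (17) gives

$$V_n=mV_{n-1}+\sum_kE_kV_{n-k},$$

and induction gives $|V_n/V_{n-1}-1|\le\kappa^9$. Hence

$$\tilde V_n:=V_n+\sum_{i\ge1}V_{n-i}\sum_{k>i}E_k=V_n\,(1+O(\kappa^9)).$$

We have $\tilde V_0=1$ and $\tilde V_n-\tilde V_{n-1}=d(z)V_{n-1}$. It follows that

$$\log V_n=n\,d(z)\,(1+O(\kappa^9))+O(\kappa^9).\tag{18}$$

On $|z|\le1/L$ we have $|d|\le R^CL^{-5}$, because $\alpha$ has a fourth-order zero. Apply Cauchy's estimates to Eq. (18) and let $n\to\infty$. The mean of $x_i$ is then $O(\gamma^2)$, and the variance of the sum per site is $1+O(\gamma^2)$. The spike count differs from the phase gained by at most one, so this gives the rate $r$ and the number variance stated in (B).

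Now let $\tau\in I$, and set $u=\tau L$, $\theta=1/\tau-1$ and $z_0=R\theta$. The interval is at most $\tau$ exactly when $S\ge R(L-u)=uz_0$. Fix $t_0$ and all variables except $x_1$. The condition becomes a threshold for $x_1$, which falls at rate $Rf(t_0+u)$ as $u$ grows. The interval density is therefore

$$P(\tau)=\frac{LR}r\,\varrho(uz_0).\tag{19}$$

Here $\varrho$ is the density of $S$ weighted by $f(t_0)f(t_0+u)$, obtained by integrating the joint density over the hyperplanes of constant $S$. Its transform is

$$M(z)=\int_0^1\big\langle f(t_0)f(t_0+u)\,e^{zS}\big\rangle\,dt_0.$$

The sum $S$ involves $K+1$ sites at each end, and $n=u+O(1)$ bulk sites with $\lambda_i=1$. Take $z=z_0+iy$ with $|y|\le\kappa^2$. The terms in which no polymer touches an end site factorize. By Eq. (13), they contribute to the integrand of $M$ the amount

$$e^{z^2(u+\nu)/2}\,V_n\Big[\Big(1+\frac zR\,\ell\Big)\Big(1+\frac z{2R}\Big)+O(\kappa^{10})\Big].$$

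The other terms fit within the same error. Indeed, a polymer of length $k$ has at most $2K+2$ positions that touch an end. Its normalized site integrals cost at most $(1+\kappa/3)^k$, and shortening the bulk costs at most $(1-\kappa^9)^{-k}$. Equation (15) absorbs both factors.

Equations (14), (16) and (18) give $\log V_n=\tau\alpha_0(z_0)+o(1)=-\log\beta(z_0)+o(1)$. Integration over $t_0$ produces $\beta(z_0)(1+o(1))$, and the two cancel:

$$M(z)=e^{uz^2/2}\,[\,1+\theta/2+o(1)\,],\qquad|y|\le\kappa^2.\tag{20}$$

Note 3 shows that only this range of $y$ matters in the Fourier inversion. Thus, uniformly in $\tau\in I$,

$$\varrho(uz_0)=\frac{1+\theta/2+o(1)}{\sqrt{2\pi u}}\,e^{-uz_0^2/2}.$$

We have $LR^2=1/\gamma$, $uz_0^2=(\tau-1)^2/\gamma\tau$ and $1+\theta/2=(1+1/\tau)/2$. Equation (19) therefore becomes $P=(1+o(1))P_\gamma$, which proves (B).

In summary, a bounded, nonnegative frequency can reproduce Eq. (1) over a fixed window only if the range of the noise exceeds $\gamma$ by a diverging factor. The least such factor is a triple logarithm in general and a double logarithm for filtered noise. The same estimates show that the first example cannot be generated by any filter of comparable memory. The results are asymptotic, with unoptimized constants, and do not assess the fit to H1 at $\gamma\approx0.1$ in [1]. We leave open whether the same orders can be reached without a clock, and whether the bound for independent bins is sharp.

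---

[1] N. Brenner, O. Agam, W. Bialek and R. de Ruyter van Steveninck, Phys. Rev. Lett. **81**, 4000 (1998).

[2] Z. W. Birnbaum and S. C. Saunders, J. Appl. Probab. **6**, 319 (1969).

[3] N. Brenner, O. Agam, W. Bialek and R. de Ruyter van Steveninck, Phys. Rev. E **66**, 031907 (2002); arXiv:physics/9902061.

[4] B. Lindner, Phys. Rev. E **69**, 022901 (2004); T. Schwalger, F. Droste and B. Lindner, J. Comput. Neurosci. **39**, 29 (2015).

[5] L. Heinrich, Z. Wahrsch. Verw. Gebiete **60**, 501 (1982); M. Jirak, arXiv:2612.02925.

[6] J. Aaronson, D. Gilat, M. Keane and V. de Valk, Ann. Probab. **17**, 128 (1989); R. M. Burton, M. Goulet and R. Meester, Ann. Probab. **21**, 2157 (1993); A. E. Holroyd and T. M. Liggett, Forum Math. Pi **4**, e9 (2016).

[7] T. Ransford, *Potential Theory in the Complex Plane* (Cambridge University Press, 1995).

[8] B. Simon, *Trace Ideals and Their Applications*, 2nd ed. (American Mathematical Society, 2005), Chap. 9.

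[9] C. Stein, Proc. Sixth Berkeley Symp. Math. Statist. Probab. **2**, 583 (1972).

[10] C. Gruber and H. Kunz, Commun. Math. Phys. **22**, 133 (1971).

[11] J. Pitman and Z. You, arXiv:2105.08255.

**Note 1.** We prove Eq. (5). Put $a=e^{-5Fb}$, so that $a\le e^{\theta X_i}\le1/a$ for real $|\theta|\le5$. Let

$$W_n(\theta)=\Big\langle\prod_{i=1}^n(e^{\theta X_i}-a)\Big\rangle,\qquad\mathcal W=\sum_{n\ge0}W_n\zeta^n.$$

In $Z_n$, write each factor as $a+(e^{\theta X_i}-a)$ and expand. The first site carrying $a$ cuts the product into independent parts, so

$$\sum_{n\ge0}Z_n\zeta^n=\frac{\mathcal W}{1-a\zeta\mathcal W}.$$

For indicator variables this identity is Theorem 2.1 of [11].

Fix $\theta_1\in[-4,2]$ and put $\zeta_1=e^{-b\Lambda(\theta_1)}$. For complex $\theta$ with $|\theta-\theta_1|\le a^2/(4Fb)$, we have $|e^{\theta X_i}-a|\le(1-a^2/2)e^{\theta_1X_i}$. Hence $1-a\zeta\mathcal W$ is analytic and bounded by $e^{Cb}$ for these $\theta$ and for $|\zeta|\le(1+a^2/4)\zeta_1$.

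At $\theta=\theta_1$ all the $W_n$ are nonnegative. The radius of convergence $\zeta_1$ of $\sum Z_n\zeta^n$ must then be the unique positive zero of the denominator. At this zero, $\zeta\partial_\zeta(a\zeta\mathcal W)\ge a\zeta\mathcal W=1$.

Cauchy's estimates and Rouché's theorem continue the zero analytically to $|\theta-\theta_1|\le e^{-Cb}$, with $|\zeta(\theta)/\zeta_1-1|\le1/2$. For real $\theta$ the continued zero is real and positive, so it equals $e^{-b\Lambda(\theta)}$. The functions $-b^{-1}\log\zeta(\theta)$ agree on overlapping discs and give the required extension.

**Note 2.** We show that for $\kappa=1/\log(1/\gamma)$ the noise is a filter. Write the retained words, with their coefficients, as $a_j\psi_{j,1}\cdots\psi_{j,k_j}$. They contain $O(\kappa^{-5})$ factors in all.

Let $Q=\lceil4\kappa^{-1/2}\rceil$. Introduce a ground state, and states $(j,l,\omega)$ with $1\le l<k_j$ and $\omega^Q=1$. There are at most $\kappa^{-6}$ states. Let $\varphi_{j,l}$ be the function equal to $\omega$ at $(j,l,\omega)$ and to zero on all other states, and put $\varphi_{j,0}\equiv a_j$. We construct nonnegative matrices $\mathsf B(x)$ satisfying

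$$\mathsf B(x)\varphi_{j,l}=\psi_{j,l}(x)\varphi_{j,l-1}\quad(1\le l<k_j),\qquad\mathsf B(x)1=1+\mathrm{Re}\sum_j\psi_{j,k_j}(x)\varphi_{j,k_j-1}.\tag{21}$$

Any complex number $\zeta$ is a nonnegative combination of two adjacent $Q$th roots of unity, with total weight at most $|\zeta|/\cos(\pi/Q)$. Use such weights in each row to satisfy the first equations, and assign the rest of the prescribed row sum to the ground state.

At any state, at most one $\varphi_{j,l}$ with $l\ge1$ is nonzero. The ground entry is therefore at least

$$1-\frac{\max_{j,l}|\psi_{j,l}(x)|+\kappa^{10}}{\cos(\pi/Q)}\ge0.$$

It is at least $1/2$ on the set $\mathcal T=\{x:\max|\psi_{j,l}(x)|\le1/4\}$. Markov's inequality gives $\mu(\mathcal T)\ge1/2$.

The matrix $\bar{\mathsf B}=\int\mathsf B\,d\mu$ is stochastic and annihilates every $\varphi_{j,l}$ with $l\ge1$. Its entries outside the ground column are at most $2\kappa^{10}$. Let $\pi$ be the probability vector with mass $2\kappa^{10}$ on each state other than the ground state, and let $\Pi$ have all rows equal to $\pi$.

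Add $\mathbf 1_{\mathcal T}(x)(\Pi-\bar{\mathsf B})/\mu(\mathcal T)$ to $\mathsf B(x)$. This preserves Eq. (21). It lowers only ground entries, and those by at most $4\kappa^4$, so the matrix remains nonnegative. Now $\int\mathsf B\,d\mu=\Pi$.

Draw independent states $\sigma_i$ with law $\pi$. Given these, draw the $x_i$ independently, with densities $\mathsf B(x)_{\sigma_{i-1}\sigma_i}/\pi(\sigma_i)$ relative to $\mu$. The joint density of the $x_i$ is $\pi\mathsf B(x_1)\cdots\mathsf B(x_n)1$. By Eq. (21), and since $\pi\varphi_{j,l}=0$ for $l\ge1$, it obeys Eq. (17).

Thus $x_i$ is a function of $\sigma_{i-1}$, $\sigma_i$ and an independent uniform variable. Grouping these inputs in blocks of $K+3$ exhibits Eq. (12) as a filter.

**Note 3.** We justify the inversion of Eq. (20). Tilt the polymer expansion by $e^{z_0S}$, and divide site $i$ by $e^{\lambda_i^2z_0^2/2}$. This extracts an overall factor $e^{uz_0^2/2+O(R^2)}$. Each site measure is then at most $1/p$ times a Gaussian density of unit variance. The sum of $\prod e_k$ over polymer families is at most $(1+\kappa^{10})^{n+C}$.

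First consider the terms in which polymers cover at least $n/2$ bulk sites. By Eq. (15), each carries a factor $(1-\kappa)^{n/2}$. Their total contributions to the tilted density of $S$ and to its Fourier transform are both $O(e^{-c\kappa L})$.

Every other term has at least $n/2$ uncovered bulk sites. For $|y|\ge\kappa^2$, each such site contributes a factor of modulus at most $\min(1-\kappa^4/4,\,C/|y|)$. These terms have continuous densities and integrable transforms, so they can be inverted pointwise. Their total integral over $|y|\ge\kappa^2$ is $O(e^{-c\kappa^4L})$.

Even after multiplication by $e^{O(R^2)}$, both errors are $o(L^{-1/2})$. What remains is the integral of Eq. (20) against $e^{-zuz_0}/2\pi$ over $|y|\le\kappa^2$. Since $u\kappa^4\to\infty$, this Gaussian integral gives the stated value of $\varrho(uz_0)$.
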